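# On the Limits of Double Robustness Under Missingness Not at Random With a Shadow Variable

Claude

*Autonomous unpublished manuscript*

## Summary

Suppose that an outcome is missing not at random, that a shadow variable is observed, and that the log odds ratio relating missingness to the outcome is linear with unknown slope. Existing doubly robust estimators of the outcome mean are consistent if either of two baseline models is correct, provided that their limiting estimating equations have a unique solution. We ask whether any estimator can give this protection uniformly, when the covariates are continuous and the error in the incorrect model is bounded but need not be smooth. For a binary outcome and shadow variable, with margins bounded away from zero and one and conditional correlation at least $\rho$ among complete cases, root-$n$ estimation is possible if $\rho>1/3$, and no estimator is uniformly consistent if $\rho\le 1/3$. For a Gaussian model with known covariance and correlation $\rho$, whose two regression functions may be wrong by $a$ and $b$ standard deviations, the sample size needed for a fixed small error is $(1/\rho)^{\{2ab/\pi+o(1)\}/\rho}$ as $\rho\to0$. Order $\rho^{-2}$ suffices if the outcome model is known to be correct. One construction attains both limits.

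## 1. Introduction

Doubly robust estimators give the analyst two chances to specify a model correctly. Under missingness at random, with bounded outcomes and weights, a correct propensity score model permits uniform root-$n$ estimation of a mean however irregular the outcome regression may be. This uniformity is a main argument for such methods when covariates are too numerous for smoothing (Robins & Ritov, 1997).

Under missingness not at random, the dependence of missingness on the outcome must also be learned. Let $Y$ be the outcome, $R$ the indicator that it is observed, and $X$ a vector of covariates. The target is $\mu=E(Y)$. A shadow variable is a fully observed $Z$ with the following properties.

**Assumption 1.** Given $X$, $Z$ is associated with $Y$. Given $(Y,X)$, $Z$ is independent of $R$.

Such variables have been used for identification and estimation by Ma et al. (2003), D'Haultfœuille (2010) and Wang et al. (2014). Miao & Tchetgen Tchetgen (2016) specified models for the log odds ratio, the baseline propensity score $\mathrm{pr}(R=1\mid Y=0,X)$, and the baseline outcome density $f(z,y\mid R=1,x)$. They studied three estimators that are consistent if the first model and either of the other two are correct. Their advance over earlier doubly robust methods is that the odds ratio is estimated. Their theorem, however, concerns a fixed law at which the limiting estimating equations have a unique solution. They recommend a shadow variable highly correlated with the outcome on grounds of efficiency.

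We show that this correlation governs whether double robustness can hold uniformly at all. The obstacle is a form of Simpson's paradox. An association present in every covariate stratum can cancel when strata are pooled, and an analyst whose outcome model is wrong does not know which strata to keep apart. We find the exact threshold for binary variables and the sharp exponent for Gaussian variables. In both cases the odds ratio model is correct, and the mean is identified at every law considered.

## 2. Limits of doubly robust estimation

We observe $n$ independent copies of $(X,Z,R,RY)$. Fix $B\ge4$, and suppose that Assumption 1 holds with

$$
\log\frac{\mathrm{pr}(R=0\mid y,x)}{\mathrm{pr}(R=1\mid y,x)}=\alpha^Th(x)+d(x)+\gamma y. \tag{1}
$$

Here $h$ is a known vector function with first component $1$, and $\|h\|$, $\|\alpha\|$, $|d|$ and $|\gamma|$ are at most $B$. The law of $X$ is fixed and has no atoms, and the eigenvalues of $E\{h(X)h(X)^T\}$ are at least $1/B$. The baseline propensity score model states that $d=0$. For the complete cases we consider two settings, each indexed by $\rho\in(0,1)$.

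*Binary setting.* Both $Y$ and $Z$ take values in $\{0,1\}$. For every $x$, the table $f(z,y\mid R=1,x)$ has margins in $[1/B,1-1/B]$ and correlation at least $\rho$. The baseline outcome model is a family of such tables indexed by a vector $\beta$ with $\|\beta\|\le B$. Its cell probabilities are Lipschitz in $\beta$ with constant $B'$. It has an estimator $\widehat\beta$, with values in the parameter set, such that $E\|\widehat\beta-\beta\|\le B'n^{-1/2}$ whenever the model is correct.

*Gaussian setting.* For fixed $a,b>0$ and known $\rho$,

$$
\begin{pmatrix}Y\\Z\end{pmatrix}\Bigm|\,R=1,X=x\ \sim\ N\left\{\begin{pmatrix}\beta_1^Th(x)+u(x)\\ \beta_2^Th(x)+v(x)\end{pmatrix},\begin{pmatrix}1&\rho\\ \rho&1\end{pmatrix}\right\},\qquad |u|\le a,\quad |v|\le b, \tag{2}
$$

with $\|\beta_1\|,\|\beta_2\|\le B$. The baseline outcome model states that $u=v=0$. Writing $\widehat E$ for the sample mean, we choose $\widehat\beta_1$ to minimize $\|\widehat E[Rh(X)\{Y-\beta_1^Th(X)\}]\|$ over $\|\beta_1\|\le B$. We define $\widehat\beta_2$ likewise from $Z$.

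The full data law is identified in both settings. In the first, each table is invertible. In the second, $\rho\gamma=E(Z\mid R=0,x)-E(Z\mid R=1,x)$.

In either setting, let $\mathcal M_{\rm ps}$ and $\mathcal M_{\rm out}$ contain the laws at which the propensity score model and the outcome model, respectively, are correct. The best guarantee available to a doubly robust estimator is

$$
\mathcal R_n=\inf_{\widetilde\mu}\ \sup_{\mathcal M_{\rm ps}\cup\mathcal M_{\rm out}}E|\widetilde\mu-\mu|,
$$

where the infimum is over all estimators. Positive constants $c$ and $C$ may change from line to line. They may depend on $B$, $B'$, $a$, $b$, the parameter dimensions and a tolerance $\eta$, but not on $n$, $\rho$ or the law.

Our upper bounds use the following estimator. Put $\theta=(\alpha,\gamma)$ and $W_\theta=1+\exp\{\alpha^Th(X)+\gamma Y\}$. Let $\mathcal A$ consist of the intersections of at most three open or closed half-spaces in $\{h(x),z\}$. Choose $\widehat\theta$ to minimize

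$$
\widehat D(\theta)=\sup_{A\in\mathcal A}\bigl|\widehat E\{(RW_\theta-1)1_A(X,Z)\}\bigr|
$$

over $\|\alpha\|\le B$, $|\gamma|\le B$. The use of a continuum of indicators to avoid false solutions follows Domínguez & Lobato (2004).

Next, take $M(x,z;\beta)$ such that $E(M\mid Y,X)=Y$ under the outcome model. This is the representer of Li et al. (2023). In the two settings it equals

$$
\frac{z-p_0(x;\beta)}{p_1(x;\beta)-p_0(x;\beta)},\qquad \beta_1^Th(x)+\frac{z-\beta_2^Th(x)}{\rho},
$$

respectively, where $p_y(x;\beta)=\mathrm{pr}(Z=1\mid y,x;\beta)$. Our estimator is

$$
\widehat\mu=\widehat E\bigl[RW_{\widehat\theta}\{Y-M(X,Z;\widehat\beta)\}+M(X,Z;\widehat\beta)\bigr].
$$

We first record two benchmarks.

**Proposition 1.** *(i) In either setting, if $\gamma$ is known, some estimator has risk at most $Cn^{-1/2}$ over $\mathcal M_{\rm ps}\cup\mathcal M_{\rm out}$.*

*(ii) If $\gamma$ is unknown, the risk of $\widehat\mu$ over $\mathcal M_{\rm out}$ is at most $C\rho^{-2}n^{-1/2}$ in the binary setting and $C\rho^{-1}n^{-1/2}$ in the Gaussian setting.*

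Thus double robustness is inexpensive when the odds ratio is known, and so is estimation of the odds ratio when the outcome model is correct. Requiring both can be much harder.

**Theorem 1.** *In the binary setting, if $\rho\le1/3$ then $\mathcal R_n\ge1/8$ for every $n$. If $\rho>1/3$, then*

$$
\frac1{16}\min\left\{1,\frac1{(3\rho-1)n^{1/2}}\right\}\le\mathcal R_n\le\frac{C}{(3\rho-1)n^{1/2}},
$$

*and $\widehat\mu$ attains the upper bound.*

The critical example uses the tables

$$
\frac14\begin{pmatrix}1&2\\0&1\end{pmatrix},\qquad \frac14\begin{pmatrix}1&0\\2&1\end{pmatrix}.
$$

Each has correlation $1/3$, but their average makes $Y$ and $Z$ independent. Above $1/3$, the symmetric part of every admissible table is positive definite, a property that survives pooling.

In the Gaussian setting, pooling would remove all association if $\{u(X),v(X)\}$ were normal with covariance $-\rho$ among complete cases. Bounded departures cannot conceal the odds ratio completely, but they can conceal it from many moments of $Z$.

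**Theorem 2.** *In the Gaussian setting, take $0<\gamma_0\le1$ with $\gamma_0\rho<b$, and put*

$$
k=\left\lfloor\frac{2a(b-\gamma_0\rho)}{\pi\rho}\right\rfloor,\qquad b_0=b+\gamma_0\rho,\qquad I=2e^{b_0^2/2}\sum_{j>k}\Bigl(a+\frac{j\rho}{b}\Bigr)^2\frac{b_0^{2j}}{j!}.
$$

*Then, for every $n$,*

$$
\mathcal R_n\ge\frac{\gamma_0}{2}\{1-\gamma_0(nI)^{1/2}\}.
$$

*The bound holds over $\mathcal M_{\rm ps}$ alone, even if $\alpha$ and $\beta$ are known.*

For example, $a=b=\gamma_0=1$ and $\rho=0.05$ give $k=12$ and $I<6\times10^{-9}$. With ten million observations, every estimator has worst-case mean absolute error above $0.37$. The benchmark rate $\rho^{-1}n^{-1/2}$ is then about $0.006$.

The constant $2/\pi$ in Theorem 2 cannot be improved. Define

$$
\Lambda=(1/\rho)^{ab/(\pi\rho)}.
$$

**Theorem 3.** *In the Gaussian setting, fix $a,b>0$ and $0<\eta<1$. For all sufficiently small $\rho$ and all $n$,*

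$$
\tfrac18\min(1,\Lambda^{1-\eta}n^{-1/2})\le\mathcal R_n\le C\Lambda^{1+\eta}n^{-1/2}.
$$

*The upper bound holds for every $\rho\in(0,1)$. It is attained by $\widehat\mu$, which does not use $a$ or $b$.*

Substitution gives a sharp threshold for the strength of the shadow variable.

**Corollary 1.** *In the Gaussian setting with fixed $a,b>0$, let $\rho=\kappa\log\log n/\log n$ with $\kappa>0$. If $\kappa<2ab/\pi$, then $\mathcal R_n\ge1/8$ for all large $n$. If $\kappa>2ab/\pi$, then*

$$
\mathcal R_n=n^{-1/2+ab/(\pi\kappa)+o(1)}.
$$

By comparison, $n^{1/2}\rho\to\infty$ suffices for uniform consistency over $\mathcal M_{\rm out}$.

## 3. Relation to previous results and comparisons

Miao & Tchetgen Tchetgen (2016) estimate $\theta$ by solving

$$
\widehat E\left[(RW_\theta-1)\begin{pmatrix}G(X,Z)-E\{G(X,Z)\mid R=0,X;\widehat\beta,\gamma\}\\H(X)\end{pmatrix}\right]=0 \tag{3}
$$

for chosen functions $G$ and $H$. Our lower bounds do not contradict their theorem. They limit the uniform accuracy of every modification of their estimators, including those that first test the working models. The construction also shows that their uniqueness condition can fail at a fixed, identified law.

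**Proposition 2.** *Take $\gamma_0$ and $k$ as in Theorem 2. Let $X=(X_1,S)$, where $S$ is discrete and is omitted from the working models and from $G$ and $H$. There is a law satisfying (1) and (2), with $d=0$ and $\gamma=\gamma_0$, for which the following holds. If $H$ is bounded and $G$ is a polynomial in $z$ of degree at most $k$ with bounded coefficients, then the population version of (3) is solved by both $(\alpha,\gamma_0)$ and $(\alpha,-\gamma_0)$, for every $\beta$. At the second solution, their regression estimator with residual bias correction has limit at most $\mu-\gamma_0$.*

Later work developed efficiency theory for the shadow variable model (Miao et al., 2024) and nonparametric root-$n$ inference under smoothness conditions (Li et al., 2023). Bücker (2026) studied vanishing relevance in a design where the identifying moment is proportional to the relevance parameter. Theorem 3 shows that the worst-case cost of low relevance becomes superexponential once bounded, nonsmooth misspecification is allowed.

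Assigning laws at random to fine covariate strata is the device of Robins & Ritov (1997). In their problem, a correct parametric propensity score model removes the difficulty. Here the lower bounds hold within such a model. The bounds of Balakrishnan et al. (2023) likewise allow nuisance errors without smoothness restrictions.

The closest technical precedent we know is Jin et al. (2025). They use moment matching, as in Cai & Low (2011), to bound the error in a partially linear regression coefficient with Gaussian treatment noise. In our problem the conditional association between $Y$ and $Z$ is known, and what is lost is its usefulness for estimating a different parameter. The sharp exponent requires the asymptotically exact number of moments that can be matched. We obtain it from the weighted polynomial inequality of Mhaskar & Saff (1984) and a converse proved in the Appendix.

## 4. Discussion

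A shadow variable may be strong enough for identification, and for accurate estimation under an outcome model, yet too weak for uniform double robustness. The threshold $1/3$ is of practical size. A standard example uses a parent's report as a shadow for a teacher's report, and Achenbach et al. (1987) found an average correlation of $0.28$ between different types of informant. That figure is only indicative, since Theorem 1 concerns conditional correlations of binary variables.

The least favourable laws vary irregularly with the covariates, and smoothness assumptions would change the conclusions. Continuous covariates are not essential at a given sample size. By Lemma A1, the numerical bound after Theorem 2 also holds with $60$ independent fair binary covariates.

Our Gaussian upper bound treats the covariance matrix as known, and its exponent is shown to be sharp only as $\rho\to0$. We have not addressed efficient computation of $\widehat\theta$. The bounds concern accuracy, and do not exclude valid but wide confidence sets.

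## Appendix

### Two lemmas on estimation

We write $\mathcal H^2=\int(p^{1/2}-q^{1/2})^2$ for squared Hellinger distance. It is at most $\int(p-q)^2/(p+q)$, and the total variation distance between the $n$-fold products is at most $n^{1/2}\mathcal H$.

**Lemma A1.** *Let $P_+$ and $P_-$ be laws of $(S,Z,Y,R)$, with $S$ taking finitely many values. Suppose that, for either sign and every measurable map $s(x)$, taking $P_\pm\{\,\cdot\mid S=s(x)\}$ as the law of $(Z,Y,R)$ given $X=x$ gives a member of $\mathcal M_{\rm ps}$. Let $\mu_\pm=E_\pm(Y)$, let $\bar m$ bound $|E_\pm(Y\mid S)|$, and let $\mathcal H$ be the distance between the two laws of $(Z,R,RY)$.*

*For any law of $X$ admitting a finite partition into cells of probability at most $1/N$, every estimator satisfies*

$$
\sup_{\mathcal M_{\rm ps}}E|\widetilde\mu-\mu|\ge\tfrac12|\mu_+-\mu_-|\,(1-n^{1/2}\mathcal H-n^2/N)-\bar mN^{-1/2}.
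$$

*If $X$ has no atoms, the terms involving $N$ may be omitted.*

*Proof.* For each sign, form a prior by assigning the cells independent values of $s(x)$, drawn from the law of $S$ under $P_\pm$. Under this prior, $\mu$ has mean $\mu_\pm$ and variance at most $\bar m^2/N$.

The sampled covariates have the same law under both priors, and occupy distinct cells with probability at least $1-n^2/N$. Given such covariates, the triples $(Z_i,R_i,R_iY_i)$ are independent draws from $P_\pm$. The two marginal laws of the sample are therefore within total variation distance $n^{1/2}\mathcal H+n^2/N$.

Integrate $|\widetilde\mu-\mu_+|+|\widetilde\mu-\mu_-|\ge|\mu_+-\mu_-|$ against the minimum of these two laws. Replacing $\mu_\pm$ by $\mu$ changes each Bayes risk by at most $\bar mN^{-1/2}$, which gives the bound. Without atoms, let $N\to\infty$. ∎

Let $D(\theta)$ be $\widehat D(\theta)$ with $E$ in place of $\widehat E$. Stars denote true parameter values.

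**Lemma A2.** *Put $C_\rho=C\rho^{-2}$ in the binary setting and $C_\rho=C\rho^{-1}$ in the Gaussian setting. On $\mathcal M_{\rm out}$, $E|\widehat\mu-\mu|\le C_\rho n^{-1/2}$. At any law in $\mathcal M_{\rm ps}$ such that*

$$
\|\theta-\theta^*\|\le L\,D(\theta)\quad\text{for all admissible }\theta, \tag{A1}
$$

*we have $E|\widehat\mu-\mu|\le C_\rho(1+L)n^{-1/2}$.*

*Proof.* We use a standard maximal inequality (van der Vaart & Wellner, 1996, Theorem 2.14.1). Suppose that a class has envelope $F$, and that its $L_2(P')$ covering numbers at radius $\epsilon\|F\|_{P',2}$ are at most $(C/\epsilon)^C$ for all finitely supported $P'$ and $0<\epsilon<1$. Then the expected supremum of $|\widehat E-E|$ over the class is at most $C\|F\|_2n^{-1/2}$.

The functions $RW_\theta-1$ and $C_\rho^{-1}\{RW_\theta(Y-M)+M\}$ are indexed by bounded Euclidean parameters. They and their Lipschitz constants are bounded by $Ce^{C|Y|}(1+|Z|)$, which has uniformly bounded second moment. In the binary setting this uses $p_1-p_0\ge c\rho$. The inequality applies to these classes. Since $\mathcal A$ is a Vapnik–Chervonenkis class, it also applies to $(RW_\theta-1)1_A$.

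In the Gaussian setting, $E\{Rh(X)h(X)^T\}$ has eigenvalues at least $c$. The same inequality therefore gives $E\|\widehat\beta-\beta^*\|\le Cn^{-1/2}$ on $\mathcal M_{\rm out}$.

Put $J(\theta,\beta)=E[(RW_\theta-1)\{Y-M(X,Z;\beta)\}]$. The preceding bounds show that $J$ has Lipschitz constant $C_\rho$ and that

$$
E|\widehat\mu-\mu-J(\widehat\theta,\widehat\beta)|\le C_\rho n^{-1/2}.
$$

On $\mathcal M_{\rm out}$, Assumption 1 gives $E\{M(X,Z;\beta^*)\mid Y,X,R\}=Y$. Thus $J(\theta,\beta^*)=0$ for every $\theta$, which proves the first claim.

On $\mathcal M_{\rm ps}$, we have $J(\theta^*,\beta)=0$ for every $\beta$, and $D(\theta^*)=0$. Hence $D(\widehat\theta)\le2\sup_\theta|\widehat D(\theta)-D(\theta)|$. By (A1), $E\|\widehat\theta-\theta^*\|\le CLn^{-1/2}$, which proves the second claim. ∎

*Proof of Proposition 1.* Part (ii) is contained in Lemma A2. For part (i), minimize $\widehat D$ with $\gamma$ fixed at its true value, and replace $M$ by $M_0(x;\beta,\gamma)=E(Y\mid R=0,x;\beta,\gamma)$. This function is bounded and Lipschitz in $\beta$, uniformly in $\rho$.

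On $\mathcal M_{\rm out}$, for every $\alpha$,

$$
J(\theta,\beta^*)=E\bigl[(1-R)\{e^{(\alpha-\alpha^*)^Th(X)-d(X)}-1\}(Y-M_0)\bigr]=0.
$$

On $\mathcal M_{\rm ps}$, splitting according to the sign of $(\alpha-\alpha^*)^Th(X)$ gives

$$
2D(\theta)\ge E\{(1-R)|e^{(\alpha-\alpha^*)^Th(X)}-1|\}\ge c\|\alpha-\alpha^*\|.
$$

The proof of Lemma A2 now applies with $C_\rho$ and $L$ replaced by constants. ∎

### Proof of Theorem 1

*Lower bound.* The class $\mathcal M_{\rm ps}$ grows as $\rho$ decreases, so we may assume that $\rho\ge1/3$. Let

$$
f^{(1)}=\frac1{1+\rho}\begin{pmatrix}\rho&1-\rho\\0&\rho\end{pmatrix},
$$

and let $f^{(2)}$ be its transpose. Both have correlation $\rho$ and margins in $[1/4,3/4]$. Their average has uniform margins and correlation $r=(3\rho-1)/(1+\rho)$. For $0<\epsilon\le1/2$, define

$$
P_\pm(s,z,y,R=1)=f^{(s)}_{zy}/4,\qquad P_\pm(s,z,y,R=0)=\{1\pm\epsilon(2y-1)\}f^{(s)}_{zy}/4.
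$$

Given $S$, these laws satisfy (1) with $d=0$, $\|\alpha\|\le\log2$ and $|\gamma|\le\log3$. They agree on $R=1$, and

$$
\mu_\pm=\tfrac12\pm\epsilon/4,\qquad P_\pm(Z=z,R=0)=\{1\pm\epsilon r(2z-1)\}/4.
$$

Thus $\mathcal H\le\epsilon r$, and Lemma A1 gives $\mathcal R_n\ge\epsilon(1-n^{1/2}\epsilon r)/4$. Take $\epsilon=1/2$ if $\rho=1/3$. Otherwise take $2\epsilon=\min[1,\{(3\rho-1)n^{1/2}\}^{-1}]$.

*Upper bound.* For an admissible table, put $s=f_{01}+f_{10}$ and $q=(f_{00}f_{11})^{1/2}$. Its covariance is at most $q^2$, and the product of its four margins is at least

$$
f_{00}(f_{00}+s)f_{11}(f_{11}+s)\ge q^2(q+s)^2.
$$

Hence $\rho\le q/(q+s)$, or $s\le q(1-\rho)/\rho$. For all real $t_0$ and $t_1$, it follows that

$$
\sum_{z,y}f_{zy}t_zt_y\ge\frac{3\rho-1}{2\rho}(f_{00}t_0^2+f_{11}t_1^2). \tag{A2}
$$

Positive correlation also implies $f_{00},f_{11}\ge B^{-2}$.

Fix a law in $\mathcal M_{\rm ps}$, and put

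$$
\ell(x,y)=(\alpha-\alpha^*)^Th(x)+(\gamma-\gamma^*)y,\qquad \Delta(x,y)=e^{\alpha^{*T}h(x)+\gamma^*y}\{e^{\ell(x,y)}-1\}.
$$

Since $|\Delta|\ge c|\ell|$ and $\mathrm{pr}(R=1\mid x)\ge c$, inequality (A2) yields

$$
E\{(RW_\theta-1)\Delta(X,Z)\}=E\{R\,\Delta(X,Y)\Delta(X,Z)\}\ge c(3\rho-1)\|\theta-\theta^*\|^2. \tag{A3}
$$

With $l=\sup|\ell|\le C\|\theta-\theta^*\|$, we can write

$$
e^\ell-1=e^{-l}-1+\int_{-l}^le^t1(\ell>t)\,dt.
$$

The other factor in $\Delta$ has a similar representation of bounded total mass. Thus $\Delta(x,z)$ is a signed mixture of indicators of sets in $\mathcal A$, with total absolute mass at most $C\|\theta-\theta^*\|$. The left side of (A3) is therefore at most $C\|\theta-\theta^*\|D(\theta)$. This proves (A1) with $L=C/(3\rho-1)$, and Lemma A2 completes the proof. ∎

### A lemma on polynomials

Part (i) below is a case of the inequality of Mhaskar & Saff (1984). We include its proof because the same potential gives the converse in part (ii). The use of mixtures of arcsine laws for such potentials is classical; see Saff & Totik (1997).

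**Lemma A3.** *(i) If $K>0$ and $m$ is a polynomial of degree at most $2K/\pi$, then $|m(s)|e^{-K|s|}$ attains its supremum over the real line in $[-1,1]$.*

*(ii) Fix $\tau\in(-1,1)$ and $\eta\in(0,1)$. For all large $K$, there is a real polynomial $m$ of degree at most $(2/\pi+\eta)K$ such that*

$$
|m(s)|\le e^{5K},\qquad m'(s)+K\sigma m(s)\ge1
$$

*for all real $s$ and $\sigma$ with $|s|\le1$ and $|\sigma-\tau|\le1-\eta$.*

*Proof.* Put

$$
\vartheta=\frac{\pi(1+\tau)}2,\qquad s_0=\cos\vartheta,\qquad p=\frac2\pi\sin\vartheta,\qquad Q(s)=|s-s_0|-\tau(s-s_0).
$$

For complex $\zeta$, let $g(\zeta)=\log|\zeta+(\zeta^2-1)^{1/2}|$, with the branch for which $g\ge0$. This function is continuous and vanishes on $[-1,1]$. If $T$ has the arcsine law on that interval, then $E\log|\zeta-T|=g(\zeta)-\log2$.

Let $T_1=s_0+\xi(T-s_0)$, where $\xi$ is independent of $T$ and uniform on $(0,1)$. Then

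$$
\Psi(\zeta):=p\int_0^1g\{s_0+(\zeta-s_0)/t\}\,dt=pE\log|\zeta-T_1|+\text{constant}.
$$

The function $\Psi$ is continuous, is harmonic off $[-1,1]$, and equals $p\log|\zeta|+O(1)$ at infinity. For real $s>s_0$, a change of variable gives

$$
\Psi(s)=p(s-s_0)\int_{\max(s,1)}^\infty\frac{g(w)}{(w-s_0)^2}\,dw.
$$

Integration by parts gives

$$
p\int_1^\infty\frac{g(w)}{(w-s_0)^2}\,dw=p\int_0^\infty\frac{dy}{\cosh y-\cos\vartheta}=\frac{p(\pi-\vartheta)}{\sin\vartheta}=1-\tau.
$$

For $s<s_0$, the corresponding constant is $p\vartheta/\sin\vartheta=1+\tau$. Thus $\Psi=Q$ on $[-1,1]$ and $\Psi\le Q$ on the real line.

For (i), take $\tau=0$, so that $p=2/\pi$ and $Q(s)=|s|$. The function $\log|m|-K\Psi$ is subharmonic off $[-1,1]$ and bounded above at infinity. By the maximum principle, it is bounded by its maximum on $[-1,1]$. The relations between $\Psi$ and $Q$ give the claim.

For (ii), consider the entire function

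$$
f(s)=e^{K(1-\tau)(s-s_0)}-e^{-K(1+\tau)(s-s_0)}.
$$

It satisfies $|f(\zeta)|\le2e^{KQ(\operatorname{Re}\zeta)}$. For real $s$ and $|\sigma-\tau|\le1-\eta$,

$$
f'(s)+K\sigma f(s)\ge K\eta e^{KQ(s)}. \tag{A4}
$$

We approximate $f$ by interpolation. Choose $\epsilon>0$ such that $2c_1:=\eta\epsilon-2(\cosh\epsilon-1)>0$, and let $\Gamma$ be the ellipse $\{g=\epsilon\}$. If $\zeta\in\Gamma$ and $s$ is the nearest point of $[-1,1]$, then $|\zeta-T_1|\ge|s-T_1|$ and $|\operatorname{Re}\zeta-s|\le\cosh\epsilon-1$. Since $Q$ has Lipschitz constant at most $2$,

$$
\Psi(\zeta)+\eta g(\zeta)\ge Q(\operatorname{Re}\zeta)+2c_1\qquad(\zeta\in\Gamma). \tag{A5}
$$

Mix the laws of $T_1$ and $T$ in the ratio $p:\eta$. Take $\lfloor(p+\eta)K\rfloor$ nodes at equally spaced quantiles of this mixture, and let $\omega$ be the monic polynomial with these zeros. For a constant $c_0$, weak convergence gives

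$$
K^{-1}\log|\omega|=\Psi+\eta g+c_0+o(1)
$$

uniformly on $\Gamma$. The right side is also an upper bound uniformly on every compact set. To see this, truncate the logarithm from below and apply weak convergence. Then remove the truncation by Dini's theorem, using continuity of $\Psi+\eta g$.

Let $m$ interpolate $f$ at the nodes. For $w$ inside $\Gamma$, Hermite's formula states that

$$
f(w)-m(w)=\frac1{2\pi i}\int_\Gamma\frac{\omega(w)f(\zeta)}{\omega(\zeta)(\zeta-w)}\,d\zeta.
$$

By (A5), for large $K$ we have $|f(w)-m(w)|\le e^{K\{Q(s)-c_1\}}$ whenever $s\in[-1,1]$ and $|w-s|\le1/K$. Cauchy's estimate gives $|f'(s)-m'(s)|\le Ke^{K\{Q(s)-c_1\}}$. Since $|\sigma|\le2$, it follows from (A4) that

$$
m'(s)+K\sigma m(s)\ge Ke^{KQ(s)}(\eta-3e^{-c_1K})\ge1
$$

for large $K$. Finally, $0\le Q\le4$ on $[-1,1]$, so $|m|\le3e^{4K}\le e^{5K}$ there. ∎

### Proofs of Theorem 2 and Proposition 2

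*Proof of Theorem 2.* Write $\gamma$ for $\gamma_0$. We first find a probability measure $\nu$ on $[-a,a]\times[-b,b]$ such that

$$
\int\{e^{\gamma u}m(v+\gamma\rho)-e^{-\gamma u}m(v-\gamma\rho)\}\,d\nu(u,v)=0 \tag{A6}
$$

for every polynomial $m$ of degree at most $k$.

Suppose that none exists. The vectors of integrands for the monomials of degree at most $k$ then have a compact convex hull that excludes the origin. By separation, some real polynomial $m$ of degree at most $k$ makes the integrand strictly positive throughout the rectangle. After rescaling, Lemma A3(i) shows that $|m(s)|e^{-a|s|/\rho}$ has a global maximum at a point $s^*$ with $|s^*|\le b-\gamma\rho$.

If $m(s^*)>0$, take $(u,v)=(-a,s^*+\gamma\rho)$ to obtain $m(s^*+2\gamma\rho)>e^{2\gamma a}m(s^*)$. If $m(s^*)<0$, take $(u,v)=(a,s^*-\gamma\rho)$ to obtain $m(s^*-2\gamma\rho)<e^{2\gamma a}m(s^*)$. Both contradict maximality, so $\nu$ exists.

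By Carathéodory's theorem we may take $\nu$ finitely supported. Its reflection under $(u,v)\mapsto(-u,-v)$ also satisfies (A6), so by averaging we may take it symmetric.

Put $\lambda=\int\cosh(\gamma u)\,d\nu\ge1$, and let $\phi_\rho$ be the standard bivariate normal density with correlation $\rho$. With $S=(u,v)$, define $P_\pm$ by

$$
P_\pm(du,dv,dy,dz,R=r)=\frac{e^{(1-r)(\pm\gamma y-\gamma^2/2)}}{1+\lambda}\,\phi_\rho(y-u,z-v)\,d\nu(u,v)\,dy\,dz.
$$

Given $S$, both laws satisfy (1) and (2), with $d=0$, $\beta=0$ and the same $\alpha=(-\gamma^2/2,0,\ldots,0)^T$. They agree on $R=1$. Given $S$ and $R=0$, the mean of $(Y,Z)$ is $(u\pm\gamma,v\pm\gamma\rho)$. Consequently

$$
\mu_+-\mu_-=\frac{2\gamma\lambda+2\int u\sinh(\gamma u)\,d\nu}{1+\lambda}\ge\gamma. \tag{A7}
$$

Let $\phi$ be the standard normal density. The joint density of $(Z,R=0)$ is $q_\pm/(1+\lambda)$, where

$$
q_\pm(z)=\int e^{\pm\gamma u}\phi(z-v\mp\gamma\rho)\,d\nu.
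$$

Symmetry gives $q_-(z)=q_+(-z)$. Since $\phi(z-s)+\phi(z+s)\ge2e^{-s^2/2}\phi(z)$, we have $q_++q_-\ge2\lambda e^{-b_0^2/2}\phi$.

The identity $\int\phi(z-s)\phi(z-t)/\phi(z)\,dz=e^{st}$ gives

$$
\int\frac{(q_+-q_-)^2}{\phi}=\sum_{j\ge0}\frac{\Delta_j^2}{j!},\qquad \Delta_j=\int_{-\gamma}^{\gamma}\!\int\frac{\partial}{\partial t}\{e^{tu}(v+t\rho)^j\}\,d\nu\,dt.
$$

By (A6), $\Delta_j=0$ for $j\le k$. Also $\int e^{tu}d\nu\le\lambda$ for $|t|\le\gamma$, so $|\Delta_j|\le2\gamma\lambda(a+j\rho/b)b_0^j$. Therefore

$$
\mathcal H^2\le\frac{e^{b_0^2/2}}{2\lambda(1+\lambda)}\sum_{j>k}\frac{\Delta_j^2}{j!}\le\gamma^2I.
$$

Lemma A1 and (A7) complete the proof. ∎

*Proof of Proposition 2.* Let $(S,Z,Y,R)$ have law $P_+$, independently of $X_1$, and write $W_-$ for the weight at $(\alpha,-\gamma_0)$. For every polynomial $G$ of degree at most $k$, equation (A6) gives

$$
E_+\{(RW_--1)G(Z)\}=E_-\{(1-R)G(Z)\}-E_+\{(1-R)G(Z)\}=0.
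$$

Conditioning on $X_1$ shows that $(\alpha,-\gamma_0)$ solves the population equations, as does the true parameter. At the false solution, the limit of the estimator is

$$
E_+[RW_-\{Y-M_0(X_1)\}+M_0(X_1)]=E_+(RW_-Y)=\mu_-.
$$

The claim follows from (A7). ∎

### Proof of Theorem 3

*Lower bound.* As $\rho\to0$, the quantities in Theorem 2 satisfy $k=2ab/(\pi\rho)+O(1)$ and, by Stirling's formula, $\log I\le-k\log k+O(k)$. Both statements are uniform in $\gamma_0\in(0,1]$. Hence $I^{1/2}\le\Lambda^{-(1-\eta)}$ for small $\rho$. Take $2\gamma_0=\min(1,\Lambda^{1-\eta}n^{-1/2})$.

*Upper bound.* We verify (A1) in three steps. We may assume that $\eta<1/4$.

*Step 1: choice of polynomials.* Partition $(-1,1)$ into finitely many intervals $I_j$ of length at most $2\eta$, with midpoints $\tau_j$. Choose $K_0\ge3$ so that Lemma A3(ii) applies to every $\tau_j$ when $K\ge K_0$. Put

$$
b'=b+2B\rho,\qquad K=\max\left\{K_0,\frac{ab'}{(1-2\eta)\rho}\right\},\qquad a'=\frac{K\rho}{b'},\qquad k'=(2/\pi+\eta)K.
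$$

Then $a/(1-2\eta)\le a'\le C$ and $1\le k'\le K$. Let $m_j(v)$ be the polynomial for $\tau_j$, evaluated at $v/b'$. Taking $\sigma=(t_0+u)/a'$ in the lemma gives

$$
\rho m_j'(v)+(t_0+u)m_j(v)\ge\rho/b'\qquad(|v|\le b',\ |u|\le a,\ t_0/a'\in I_j). \tag{A8}
$$

*Step 2: a moment that detects a false parameter.* Fix a law in $\mathcal M_{\rm ps}$, a representation (2) of it, and a candidate $\theta$. Put $\delta=\gamma-\gamma^*$, so that $|\delta|\le2B$, and define

$$
t(x)=(\alpha-\alpha^*)^Th(x)+\delta\{\beta_1^Th(x)+\gamma^*\}+\delta^2/2,\qquad \widetilde Z=Z-\beta_2^Th(X)-\rho\gamma^*.
$$

The function $t(x)$ is bounded and linear in $h(x)$. If $|t(x)|\ge a'|\delta|$, let $m_x$ be the constant $\operatorname{sign}\{t(x)\}$. Otherwise let $m_x=\operatorname{sign}(\delta)m_j$, where $t(x)/(a'\delta)\in I_j$. For $|u|\le a$ and $|v|\le b$, we claim that

$$
e^{t(x)+\delta u}m_x(v+\delta\rho)-m_x(v)\ge c\rho\{|t(x)|+|\delta|\}. \tag{A9}
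$$

In the first case, $t+\delta u$ has the sign of $t$ and absolute value at least $2\eta|t|$, while $|\delta|\le|t|/a$. This gives (A9). In the second case, with $t_0=t/\delta$, the left side equals

$$
\operatorname{sign}(\delta)\int_0^\delta e^{s(t_0+u)}\{\rho m_j'(v+s\rho)+(t_0+u)m_j(v+s\rho)\}\,ds.
$$

By (A8) this is at least $c\rho|\delta|$. Since $|t|\le C|\delta|$, (A9) again follows.

For standard normal $\varepsilon$, define the real polynomial $G_x(z)=E\{m_x(z+i\varepsilon)\}$. Then $E\{G_x(v+\varepsilon)\}=m_x(v)$, because $E(\varepsilon+i\varepsilon')^j=0$ for $j\ge1$ when $\varepsilon'$ is an independent copy of $\varepsilon$. By (1),

$$
E\{(RW_\theta-1)G_X(\widetilde Z)\}=E\bigl[(1-R)\{e^{(\alpha-\alpha^*)^Th(X)+\delta Y}-1\}G_X(\widetilde Z)\bigr]. \tag{A10}
$$

Given $X=x$ and $R=0$, the pair $(Y,\widetilde Z)$ is normal with mean $\{\beta_1^Th(x)+\gamma^*+u(x),\,v(x)\}$ and the covariance in (2). The conditional expectation of the integrand on the right of (A10) is therefore the left side of (A9). Since $\mathrm{pr}(R=0\mid x)\ge c$, the conditions on $h$ yield

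$$
E\{(RW_\theta-1)G_X(\widetilde Z)\}\ge c\rho E\{|t(X)|+|\delta|\}\ge c\rho\|\theta-\theta^*\|. \tag{A11}
$$

*Step 3: comparison with indicators.* Bernstein's growth inequality states that a polynomial of degree at most $k'$, bounded by one on $[-1,1]$, is bounded by $e^{k'g(\zeta)}\le(1+2|\zeta|)^{k'}$ in the complex plane. Together with Cauchy's estimate and normal moment bounds, it gives

$$
|G_x(z)|+|G_x'(z)|\le e^{CK}(|z|+K^{1/2})^{k'}. \tag{A12}
$$

Let $z_0=b+C_1(K\log K)^{1/2}$, and replace $G_x$ by

$$
\overline G_x(z)=G_x(-z_0)+\int_{-z_0}^{z_0}G_x'(w)1(z>w)\,dw.
$$

This agrees with $G_x$ on $[-z_0,z_0]$ and is constant on either side.

To bound the change in (A10), apply Hölder's inequality with exponents $2,4,4$, conditionally on $R=0$. The factor in braces has $L_2$ norm at most $C\|\theta-\theta^*\|$. The right side of (A12), evaluated at $\widetilde Z$, has $L_4$ norm at most $e^{CK}K^{K/2}$. The event $|\widetilde Z|>z_0$ has probability at most $2\exp(-C_1^2K\log K/2)$. The change is thus at most

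$$
\|\theta-\theta^*\|\,e^{CK}K^{K/2}\exp(-C_1^2K\log K/8).
$$

Since $\rho\ge ab/K$, a sufficiently large constant $C_1$ makes this at most half the last bound in (A11).

The function $\overline G_x$ has a fixed form on each of a bounded number of regions, each defined by at most two linear inequalities in $h(x)$. By (A12), $\overline G_X(\widetilde Z)$ is therefore a signed mixture of indicators of sets in $\mathcal A$, with total absolute mass at most $e^{CK}(K\log K)^{k'/2}$. Hence (A1) holds with

$$
L=\rho^{-1}e^{CK}(K\log K)^{k'/2}.
$$

As $\rho\to0$,

$$
\frac{\log(L/\rho)}{\log\Lambda}\to\frac{1+\pi\eta/2}{1-2\eta}.
$$

When $\rho$ is bounded away from zero, $L/\rho$ is bounded and $\Lambda\ge1$. Since $\eta$ can be taken arbitrarily small, Lemma A2 gives the stated bound over both models. ∎
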